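# Learning Two-Layer Perceptron Networks with Queries When the Blocking Variables Are Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns two-layer networks of overlapping perceptrons from membership queries and unlabeled examples, under unknown input distributions with hidden variables. The first layer may have any number of units, with arbitrary real weights and arbitrary monotone activations in $[0,1]$. The output unit is a stochastic perceptron with a monotone 1-Lipschitz activation and total weight $W$. DNF formulas and majorities of halfspaces are special cases. The distribution must be *$(k,q)$-blocking*. This holds if, in a known binary tree over the inputs, each subtree is separated from the other inputs by $k$ designated inputs and one unobserved variable with $q$ values. The running time is polynomial in $W$, $2^k$ and $(n/\epsilon)^q$. It is therefore polynomial under every hidden Markov distribution with a known variable order and a fixed number of states. No lower bound on probabilities and no decay of correlations is assumed. The algorithm does not learn the distribution, a task that is as hard as noisy parity already for $q=2$.

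## 1 INTRODUCTION

Neural concepts that are hard to learn under arbitrary distributions sometimes become tractable when the inputs are independent, but real inputs seldom are. Marchand and Hadjifaradji (1995) proposed a middle ground: distributions in which dependence can be *blocked* by fixing a few variables, the main example being Markov distributions. They learned a single stochastic perceptron with weights in $\{-1,0,+1\}$, provided that the blocking variables are inputs known to the learner. We ask whether blocking can also support the learning of whole networks, and whether the blocking variables need to be observed.

Earlier results on networks are restricted even when membership queries are allowed. Hancock, Golea and Marchand (1994) require units that do not overlap. Gopalan, Klivans and Meka (2012) allow overlap under product distributions, in time exponential in the number of units. Jackson (1997) learns majorities of parities under the uniform distribution, and DNF formulas under product distributions whose biases are bounded away from 0 and 1 (see also Feldman, 2012). The closest result for dependent inputs is that of Heidari and Khardon (2025). They learn DNF with queries under fully observed tree distributions, if all conditional probabilities are bounded away from 0 and 1 and a parent changes the probability of its child by less than $1/2$. In a different direction, Chandrasekaran et al. (2026) and Feng et al. (2026) learn constant-depth circuits without queries, in quasi-polynomial time, under high-temperature graphical models.

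Hidden variables create a further obstacle, because one can no longer start by estimating the distribution. Learning the probabilities of a two-state source from examples is as hard as learning parity with noise (Kearns et al., 1994). Liu and Moitra (2025) overcome this with conditional samples from the source, which our learner does not have.

Our main result, Theorem 1, is that two-layer networks of polynomial output weight are nevertheless learnable with queries in polynomial time. It holds under all Markov distributions of logarithmic order and all hidden Markov distributions with a fixed number of states, when the variable order is known. It also holds under all graphical models of fixed treewidth with binary hidden variables, when a tree decomposition is known. For DNF it removes both numerical conditions of Heidari and Khardon. The theorem assumes that the target belongs to the class, and its hypothesis is an efficiently computable function that need not be a two-layer network. We do not obtain a polynomial dependence on the number of hidden states.

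The proof has two parts. Section 4 learns the target under a distribution generated by a *known* automaton. It adapts the hierarchical singular value decomposition (Grasedyck, 2010; Oseledets, 2011), a method also used for agnostic learning of quantum states (Bakshi et al., 2025). The queries are paired as in Kushilevitz and Mansour (1993), and the unknown output activation is handled as in Kalai and Sastry (2009) and Gopalan et al. (2023).

Section 5 removes the knowledge of the distribution. We build an automaton that may be far from the true distribution, and we learn the target under it. If the hypothesis then fails on real examples, its errors expose a statistic that the automaton has missed. Blocking limits how often this can happen. This part combines state merging (Ron, Singer and Tishby, 1998), refinement from counterexamples (Angluin, 1987), and the idea of imitating a distribution only on selected tests (Trevisan, Tulsiani and Vadhan, 2009).

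## 2 DEFINITIONS

Let $\mathcal I^n=\{-1,+1\}^n$ with $n\ge2$. A *p-concept* is a function $c:\mathcal I^n\to[0,1]$ (Kearns and Schapire, 1994). A *query* at $\mathbf x$ returns a fresh random bit with mean $c(\mathbf x)$. For Boolean $c$ this is an ordinary membership query. The learner may also draw unlabeled examples from an unknown distribution $D$. The error of a hypothesis $h$ is
$$err(h,c)=E_{\mathbf x\sim D}\,|h(\mathbf x)-c(\mathbf x)|.$$

**Definition 1** *A two-layer network of output weight $W\ge1$ is a p-concept*
$$c(\mathbf x)=f(A(\mathbf x)),\qquad A(\mathbf x)=\sum_{i=1}^m u_i\,f_i(\mathbf w_i\cdot\mathbf x), \tag{1}$$
*where $\mathbf w_i\in\mathbb R^n$, each $f_i:\mathbb R\to[0,1]$ is monotone, $\sum_i|u_i|\le W$, and $f:\mathbb R\to[0,1]$ is monotone and 1-Lipschitz.*

The learner knows only $W$. By changing the signs of the $u_i$, we may take $f$ to be nondecreasing. A larger Lipschitz constant can be absorbed into $W$.

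If the first-layer units are Boolean and the $u_i$ are integers, then *every* monotone $f$ is allowed, since its linear interpolation between the integers is 1-Lipschitz. Hence $m$-term DNF formulas, and unions, intersections and majorities of $m$ arbitrary halfspaces, have $W=m$. A stochastic perceptron with weights in $\{-1,0,+1\}$ has $W\le n$. So does a noisy parity, since parity is an alternating sum of thresholds. Dispensing with queries would therefore solve the noisy parity problem.

For a signed measure $\mu$ we write $\mu(F)=\sum_{\mathbf x}\mu(\mathbf x)F(\mathbf x)$. We use two standard facts.

- **Estimation.** The mean of a random variable with second moment at most 1 can be estimated within $\xi$, with confidence $1-\delta$, from $O(\xi^{-2}\log(2/\delta))$ copies, by a median of averages.
- **Packing.** In a normed space of dimension at most $q$, a ball of radius $\rho$ contains at most $(1+2\rho/\eta)^q$ points at mutual distances at least $\eta$.

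Running times count operations on real numbers. Square roots and the diagonalization of a symmetric matrix are treated as polynomial-time operations.

## 3 (k,q)-BLOCKING DISTRIBUTIONS

Fix a rooted binary tree whose leaves are the $n$ variables, and identify each node $v$ with the set of leaves below it. We split an input as $\mathbf x=(\mathbf p,\mathbf y)$, where $\mathbf p=\mathbf x_v$ is the *inside* of $v$ and $\mathbf y=\mathbf x_{-v}$ is its *outside*.

Each node carries a set $B_v\subseteq v$. At a leaf, $B_v=v$. At an internal node with children $v',v''$ we require $B_v\subseteq B_{v'}\cup B_{v''}$ and $|B_v|\le k$. At the root, $B_v=\emptyset$. The tree together with these sets is a *layout*.

**Definition 2** *$D$ is $(k,q)$-blocking for a layout if the following holds for every internal node $v$ and every assignment $\mathbf b$ to $B_v$. The conditional laws $D(\mathbf x_{-v}\mid\mathbf x_v=\mathbf p)$, over all $\mathbf p$ of positive probability that agree with $\mathbf b$, span a linear space $L_{v,\mathbf b}$ of dimension at most $q$.*

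**Property 1** *The following hold with no condition on the probabilities involved.*

1. *A Markov distribution of order $k$ is $(k,1)$-blocking. A mixture of $q$ of them with a common variable order is $(k,q)$-blocking.*
2. *The output of a hidden Markov chain with $q$ states is $(0,q)$-blocking. Transitions and emissions may vary with the position.*
3. *If a distribution on visible and hidden binary variables factorizes over the cliques of a graph of treewidth $t$, its visible marginal is $(0,2^{t+1})$-blocking.*

*A layout can be computed from the variable order in cases 1 and 2, and from a tree decomposition in case 3.*

**Proof:** It suffices to find, for each $v$, a random variable $z_v$ with $q$ values such that $\mathbf x_v$ and $\mathbf x_{-v}$ are independent given $(\mathbf x_{B_v},z_v)$. The laws in Definition 2 are then mixtures of $q$ fixed laws.

In cases 1 and 2, let the internal nodes be the prefixes $\{1,\dots,j\}$. In case 1, $B_v$ consists of the last $k$ variables of a proper prefix, and $z_v$ names the mixture component. In case 2, $B_v$ is empty and $z_v$ is the hidden state at position $j$.

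In case 3, root the decomposition and attach each visible variable as a leaf to a bag that contains it. Make the tree binary by duplicating bags. Then delete branches without visible leaves and suppress nodes with one child. The bag at a node separates its inside from its outside, so we let $z_v$ be the assignment to that bag. $\square$

Definition 2 blocks groups of variables, whereas the $k$-blocking condition of Marchand and Hadjifaradji blocks single variables. Some change of this kind is needed for networks. If their condition is read as conditional independence, writing every variable twice makes any distribution 1-blocking. Under arbitrary distributions, DNF is hard to learn even with queries, given the assumptions of Angluin and Kharitonov (1995) and Daniely and Shalev-Shwartz (2016).

The learner will work with explicit distributions of the following kind.

**Definition 3** *An automaton of width $M$ has a set $S_v$ of at most $M$ states at each node. A leaf has the states $\pm1$, and the root has one state. At an internal node $v$ with children $v',v''$, each pair $e\in S_{v'}\times S_{v''}$ has a head $\bar e\in S_v$ and a weight $\pi(e)\ge0$. For each $s\in S_v$, the weights of the pairs with head $s$ sum to 1.*

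Reading $\mathbf x$ from the leaves upward assigns a pair and a state to each internal node $v$. Both depend only on $\mathbf x_v$.

Reading downward generates strings. From state $s$, choose a pair with head $s$ according to $\pi$, and continue independently at the two children. Let $P_s$ be the resulting law of the inside. For $e=(s',s'')$, let $P_e=P_{s'}\times P_{s''}$. The law generated from the root is denoted by $P$. The probabilities $P(s)$ and $P(e)$ of meeting a state or a pair are computed in one downward pass.

Under $P$, given state $s$ at $v$, the inside has law $P_s$ and is independent of the outside. We call the law of the outside $Q_s$. To sample it, choose a pair $e$ at the parent with $s$ in the position of $v$, with probability $P(e)/P(s)$. Generate the sibling from its state, and repeat from $\bar e$.

Finally, list the internal nodes as $v_1,\dots,v_{n-1}$, with children before parents. The *frontier* $\mathcal F_0$ is the set of leaves, and $\mathcal F_i$ is obtained from $\mathcal F_{i-1}$ by replacing the two children of $v_i$ by $v_i$. Each frontier partitions the variables.

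## 4 LEARNING UNDER A KNOWN AUTOMATON

We use only one property of the first layer. Let $\gamma(A)$ be the least number such that, for every node $v$, one can write
$$A(\mathbf p,\mathbf y)=\sum_\ell\alpha_\ell(\mathbf p)\beta_\ell(\mathbf y),\qquad \sum_\ell\alpha_\ell(\mathbf p)^2\le\gamma(A),\quad\sum_\ell\beta_\ell(\mathbf y)^2\le\gamma(A) \tag{2}$$
for all $\mathbf p,\mathbf y$. This is the factorization norm of communication complexity (Linial and Shraibman, 2009), maximized over the nodes. Concatenating factorizations shows that $\gamma$ is a norm, and Cauchy–Schwarz gives $|A|\le\gamma(A)$. The next lemma is the usual bound for the greater-than matrix.

**Lemma 1** *The function $A$ in (1) satisfies $\gamma(A)\le(n+1)W$.*

**Proof:** Each $f_i(\mathbf w_i\cdot\mathbf x)$ is an average, over $\tau\in[0,1]$, of the indicators $\mathbf 1[f_i(\mathbf w_i\cdot\mathbf x)>\tau]$. It suffices to bound the norm of one such indicator by $n+1$.

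Sort the $2^{|v|}$ insides by their contribution to $\mathbf w_i\cdot\mathbf x$. For each $\mathbf y$, the accepted insides form an initial or final segment of this list. Such a segment is a disjoint union of at most $|v|+1$ dyadic intervals, and each $\mathbf p$ lies in exactly $|v|+1$ dyadic intervals. For each dyadic interval $\ell$, let $\alpha_\ell(\mathbf p)$ indicate that $\mathbf p\in\ell$, and let $\beta_\ell(\mathbf y)$ indicate that $\ell$ is used for $\mathbf y$. This gives (2). $\square$

In the rest of this section, $P$ is generated by a known automaton of width $M$. Inner products and norms refer to $L^2(P)$ unless another measure is shown. The next lemma approximates any bounded function by an explicit one that has nearly the same correlation with *every* $A$ of small norm $\gamma$.

**Lemma 2** *Let $0<\zeta,\delta<1$. Suppose that, at any $\mathbf x$, we can draw independent numbers in $[-1,1]$ with mean $r(\mathbf x)$. In time polynomial in $(n,M,1/\zeta,\log(1/\delta))$ we can construct a function $g$ with the following guarantee. With probability at least $1-\delta$, there is an orthogonal projector $\Pi$ of $L^2(P)$ such that*
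$$\|g-\Pi r\|\le\zeta\qquad\text{and}\qquad|\langle r-\Pi r,A\rangle|\le\zeta\,\gamma(A)\quad\text{for all }A.$$
*Evaluating $g$ takes time polynomial in $(n,M,1/\zeta)$ and no queries.*

**Proof:** Discard the states and pairs of probability zero. Put $\theta=\zeta/n$ and $d=\lceil2/\theta^2\rceil$.

*Construction.* Working upward, we attach to each state $s$ a subspace $V_s\subseteq L^2(P_s)$ with an orthonormal basis of at most $d$ functions. At a leaf, $V_s$ consists of the constants.

Let $s$ be a state of an internal node with children $v',v''$. For each pair $e=(s',s'')$ with head $s$, and all basis functions $\phi'$ of $V_{s'}$ and $\phi''$ of $V_{s''}$, form
$$\mathbf p\mapsto\pi(e)^{-1/2}\;\mathbf 1[\mathbf p\text{ has pair }e]\;\phi'(\mathbf p_{v'})\,\phi''(\mathbf p_{v''}). \tag{3}$$
These at most $M^2d^2$ functions are orthonormal under $P_s$. Let $U_s$ be their span and $\Phi(\mathbf p)$ the vector of their values. Define
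$$a(\mathbf y)=E_{\mathbf p\sim P_s}[r(\mathbf p,\mathbf y)\Phi(\mathbf p)],\qquad G=E_{\mathbf y\sim Q_s}[a(\mathbf y)a(\mathbf y)^{\mathsf T}].$$
The matrix $G$ is positive semidefinite, and $\operatorname{tr}G\le1$ by Bessel's inequality.

To estimate $G$, draw $\mathbf p,\mathbf p'\sim P_s$ and $\mathbf y\sim Q_s$ independently. Obtain independent readings $r_1,r_2$ of $r$ at $(\mathbf p,\mathbf y)$ and $(\mathbf p',\mathbf y)$. The matrix $r_1r_2\Phi(\mathbf p)\Phi(\mathbf p')^{\mathsf T}$ has mean $G$, and each of its entries has second moment at most 1. Polynomially many draws therefore give a symmetric $\hat G$ within $\theta^2/4$ of $G$ in operator norm.

Let $V_s\subseteq U_s$ be spanned by the functions $z^{\mathsf T}\Phi$, where $z$ runs over the top $d$ orthonormal eigenvectors of $\hat G$ (all of them, if there are fewer). Let $N$ project onto the remaining eigenvectors. The $(d+1)$st eigenvalue of $G$ is at most $1/(d+1)\le\theta^2/2$. Passing from $G$ to $\hat G$ and back gives
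$$z^{\mathsf T}Gz\le\theta^2|z|^2\qquad\text{whenever }Nz=z. \tag{4}$$

*The projectors.* For each node $v$, define
$$(\Pi_vF)(\mathbf p,\mathbf y)=\sum_{\phi}\phi(\mathbf p)\,E_{\mathbf p'\sim P_s}[\phi(\mathbf p')F(\mathbf p',\mathbf y)],$$
where $s$ is the state of $\mathbf p$ and $\phi$ runs over the basis of $V_s$. Since inside and outside are independent given $s$, this is an orthogonal projector of $L^2(P)$. At a leaf it is the identity.

The operator $\Pi_v$ acts only on $\mathbf x_v$, through a kernel that does not depend on $\mathbf x_{-v}$. So it commutes with the projectors of disjoint nodes, and with multiplication by functions of $\mathbf x_{-v}$. Define $\Pi'_v$ in the same way from the spaces $U_s$. By (3), $\Pi'_v=\Pi_{v'}\Pi_{v''}$.

Let $\Pi$ be the projector of the root. For $v=v_i$, let $\Omega_v$ be the product of the projectors of the other nodes of $\mathcal F_i$. The product over all of $\mathcal F_{i-1}$ is then $\Omega_v\Pi'_v$, and the product over all of $\mathcal F_i$ is $\Omega_v\Pi_v$. Telescoping over the internal nodes gives
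$$r-\Pi r=\sum_v\Omega_v r_v,\qquad r_v=(\Pi'_v-\Pi_v)r. \tag{5}$$

*The loss at one node.* On state $s$ of $v$, we have $r_v(\mathbf p,\mathbf y)=\Phi(\mathbf p)^{\mathsf T}Na(\mathbf y)$. Given functions $\alpha(\mathbf p)$ and $\beta(\mathbf y)$, put $z=N\,E_{P_s}[\alpha\Phi]$. Then $|z|\le\|\alpha\|_{P_s}$. By Cauchy–Schwarz and (4),
$$\big|E[r_v\alpha\beta\mid s]\big|=\big|E_{Q_s}[(z^{\mathsf T}a)\beta]\big|\le\theta\,\|\alpha\|_{P_s}\|\beta\|_{Q_s}. \tag{6}$$

The operator $\Omega_v$ is an orthogonal projector. It commutes with multiplication by functions of $\mathbf x_v$, including the indicator of state $s$. Hence
$$E[(\Omega_vr_v)\alpha\beta\mid s]=E[r_v\,\alpha\,(\Omega_v\beta)\mid s],\qquad\|\Omega_v\beta\|_{Q_s}\le\|\beta\|_{Q_s},$$
and $\Omega_v\beta$ is again a function of $\mathbf y$. Thus the bound (6) also holds with $\Omega_vr_v$ in place of $r_v$.

Apply it to each term of (2), use Cauchy–Schwarz over $\ell$, and average over $s$. The result is $|\langle\Omega_vr_v,A\rangle|\le\theta\gamma(A)$. Summing in (5) proves the second claim.

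*The output.* We have $\Pi r=\sum_\phi\langle r,\phi\rangle\phi$, where $\phi$ runs over the at most $d$ basis functions of the root. Estimating each coefficient within $\zeta/\sqrt d$ gives $g$. It is evaluated in one upward pass using (3), and is set to zero outside the support of $P$. A union bound covers all the estimates. $\square$

**Lemma 3** *Let $c$ be a two-layer network of output weight $W$, and let $0<\epsilon,\delta<1$. Using queries, in time polynomial in $(n,M,W,1/\epsilon,\log(1/\delta))$ we can find $h:\mathcal I^n\to[0,1]$ such that $\|h-c\|\le\epsilon$ with probability at least $1-\delta$. Evaluating $h$ takes time polynomial in $(n,M,W,1/\epsilon)$ and no queries.*

**Proof:** Put $\Gamma=(n+1)W$, $\Delta=\epsilon^4/(128\Gamma^2)$ and $\zeta=\Delta/6$.

To *calibrate* a function $h'$ with values in $[0,1]$, partition the inputs into cells according to $\lfloor h'/\zeta\rfloor$. Let $\bar c$ be the function equal on each cell to the $P$-average of $c$ there. Let $h$ be the corresponding empirical average of queried labels, set to zero on unsampled cells.

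Polynomially many samples from $P$ give $\|h-\bar c\|\le\zeta$. Indeed, there are at most $2/\zeta$ cells, so those of probability below $\zeta^3/4$ contribute at most $\zeta^2/2$ to the squared norm. The averages on the other cells can be estimated within $\zeta/2$. Since $\bar c$ is at least as close to $c$ as $\zeta\lfloor h'/\zeta\rfloor$ is,
$$\|c-h\|\le\|c-h'\|+2\zeta.$$
Since $c-\bar c$ is orthogonal to every function of the cell,
$$|\langle c-h,\psi(h)\rangle|\le\zeta\sup|\psi|\qquad\text{for every function }\psi. \tag{7}$$

Start by calibrating the zero function. Then repeat the following step $\lceil2/\Delta\rceil$ times: apply Lemma 2 to $r=c-h$, clip $h+g$ to $[0,1]$, and calibrate the result to obtain $h_{\rm new}$. Choose the confidences so that all steps succeed with probability $1-\delta$. Clipping cannot increase the distance to $c$, and $\|r\|\le1$, so
$$\|c-h_{\rm new}\|\le\|r-\Pi r\|+3\zeta\le\|r\|-\tfrac12\|\Pi r\|^2+\tfrac12\Delta. \tag{8}$$

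We now bound $\|\Pi r\|$ from below. By Lemma 1, $|A|\le\gamma(A)\le\Gamma$. We may therefore redefine $f$ outside $[-\Gamma,\Gamma]$, continuing it with slope 1 until it reaches 0 and 1. Every $t\in[0,1]$ then has a preimage $\psi(t)$ with $|\psi(t)|\le\Gamma+1$. As $f$ is nondecreasing and 1-Lipschitz,
$$(c-h)^2\le(c-h)(A-\psi(h))$$
at every input. Taking expectations, and using Lemma 2 and (7), gives
$$\|r\|^2\le\Gamma\|\Pi r\|+\zeta\Gamma+\zeta(\Gamma+1)\le\Gamma\|\Pi r\|+\epsilon^2/8.$$

If $\|r\|\ge\epsilon/2$, then $\|\Pi r\|\ge\epsilon^2/(8\Gamma)$, and by (8) the distance to $c$ falls by at least $\Delta/2$. Otherwise the new distance is at most $\epsilon/2+\Delta/2\le\epsilon$. So the distance reaches $\epsilon$ within the allotted steps and never exceeds it afterwards. Each step adds one function $g$ and one table look-up to the cost of evaluating $h$. $\square$

## 5 LEARNING UNDER AN UNKNOWN DISTRIBUTION

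Let $D$ be $(k,q)$-blocking for the given layout. An automaton can also be run on real examples. We write $D(e)$ for the probability that $\mathbf x\sim D$ has pair $e$ at $v$, and $D_e$ for the law of the *outside* $\mathbf x_{-v}$ given this event. We define $D(s)$ and $D_s$ in the same way for states.

A *test* at $v$ is a function $t$ from outsides to $[0,1]$, given with a procedure that returns independent unbiased estimates of $t(\mathbf y)$ in $[-1,1]$. Our automaton will merge the pairs that a given list of tests cannot distinguish. Its width does not depend on the number of tests.

**Lemma 4** *Let $0<\eta,\delta<1$ and $M=2^k\big((1+2/\eta)^q+1\big)$. Suppose that each internal node $v$ has a finite set $T_v$ of tests. We can build an automaton of width $M$, and mark some of its pairs as heavy, so that with probability at least $1-\delta$ the following hold at every internal node $v$.*

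1. *The pairs that are not heavy have total $D$-probability at most $\eta$.*
2. *$\sum_e|D(e)-D(\bar e)\pi(e)|\le\eta$.*
3. *For each heavy $e$, the difference $\mu=D_e-D_{\bar e}$ lies in some $L_{v,\mathbf b}$, and $|\mu(t)|\le8\eta$ for all $t\in T_v$.*

*The time is polynomial in $n$, $M$, $1/\eta$, $\log(1/\delta)$, the number of tests and the cost of running one test.*

**Proof:** We work upward. Every state at $v$ will determine $\mathbf x_{B_v}$, as is true at the leaves. Since $B_v\subseteq B_{v'}\cup B_{v''}$, every pair at $v$ then determines an assignment $\mathbf b$ to $B_v$, which we call its *type*. For a pair of type $\mathbf b$ with $D(e)>0$, the law $D_e$ is an average of the laws in Definition 2. So $D_e\in L_{v,\mathbf b}$.

Put $\xi=\eta/(3M^2)$. From fresh examples, obtain empirical frequencies $\hat D(e)$ within $\xi$ of $D(e)$ for the at most $M^2$ pairs. Call $e$ heavy if $\hat D(e)\ge2\xi$. Every other pair has $D(e)\le3\xi$, which gives claim 1.

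A heavy pair has $D(e)\ge\xi$, so we can sample $D_e$ by rejection. Estimate every coordinate of the vector $(D_e(t))_{t\in T_v}$ within $\eta$.

Among the heavy pairs of each type, choose a maximal set of *leaders* whose estimated vectors are more than $3\eta$ apart in the maximum norm. If $T_v$ is empty, all distances are zero. Create one state for each leader, and send each heavy pair to a leader of its type within distance $3\eta$. Send the remaining pairs of each type, if there are any, to one additional state. At the root, where the outside is empty and claim 3 is trivial, use a single state for all pairs.

Two leaders $e,e'$ of the same type satisfy $|D_e(t)-D_{e'}(t)|>\eta$ for some test $t$. Hence $\|D_e-D_{e'}\|_1>\eta$. By packing in $L_{v,\mathbf b}$, each type has at most $(1+2/\eta)^q$ leaders. So there are at most $M$ states.

Two heavy pairs with the same head have estimated vectors within $6\eta$, and therefore true vectors within $8\eta$. For heavy $e$, the law $D_{\bar e}$ is an average of the laws of such pairs, all of the same type. This gives claim 3.

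Finally, let $\hat D(s)$ be the sum of $\hat D(e)$ over the pairs with head $s$. Set $\pi(e)=\hat D(e)/\hat D(\bar e)$, using uniform weights when the denominator vanishes. In both cases $\hat D(e)=\hat D(\bar e)\pi(e)$. The sum in claim 2 is therefore at most
$$\sum_e|D(e)-\hat D(e)|+\sum_s|\hat D(s)-D(s)|\le2M^2\xi\le\eta.\qquad\square$$

The distribution $P$ generated by this automaton may be far from $D$. However, any function that tells them apart yields a useful new test.

To *regenerate* a node in a string, compute its state $s$ and replace its inside by a fresh sample from $P_s$. For $v=v_i$, let $K_v\mathbf y$ be the random outside obtained from $\mathbf y$ by independently regenerating all nodes of $\mathcal F_i$ other than $v$. Given $F:\mathcal I^n\to[0,1]$ and an inside $\mathbf p$ of $v$, define
$$t_{\mathbf p}(\mathbf y)=E\,F(\mathbf p,K_v\mathbf y). \tag{9}$$
A *trial* at $v$ draws $\mathbf x\sim D$, reads its pair $e$ at $v$, and draws $\mathbf p\sim P_e$. The trial is *revealing* if $e$ is heavy and
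$$D_e(t_{\mathbf p})-D_{\bar e}(t_{\mathbf p})\ge9\eta.$$

**Lemma 5** *Suppose that the automaton satisfies the conclusions of Lemma 4 and that $D(F)-P(F)\ge12n\eta$. Then at some internal node a trial is revealing with probability at least $\eta$.*

**Proof:** Draw $\mathbf x\sim D$ and independently regenerate every node of $\mathcal F_i$. Let $H_i$ be the expected value of $F$ on the result. Regenerating a leaf changes nothing, so $H_0=D(F)$. The root has one state, so $H_{n-1}=P(F)$. Hence $H_{i-1}-H_i\ge12\eta$ for some $i$. Put $v=v_i$.

Both experiments apply $K_v$ to the real outside of $v$. The first draws the inside from $P_e$, where $e$ is the real pair at $v$. The second draws it from $P_s=\sum_{e:\bar e=s}\pi(e)P_e$, where $s$ is the real state. Omitting terms of weight zero, we get
$$H_{i-1}=\sum_eD(e)\,E_{\mathbf p\sim P_e}D_e(t_{\mathbf p}),\qquad H_i=\sum_eD(\bar e)\pi(e)\,E_{\mathbf p\sim P_e}D_{\bar e}(t_{\mathbf p}).$$
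By claim 2 of Lemma 4,
$$\sum_eD(e)\,E_{\mathbf p\sim P_e}\big[D_e(t_{\mathbf p})-D_{\bar e}(t_{\mathbf p})\big]\ge11\eta.$$

The left side is the expected value of the bracket in a trial, and the bracket is at most 1. Pairs that are not heavy contribute at most $\eta$. The other trials that are not revealing contribute at most $9\eta$. Revealing trials must therefore have probability at least $\eta$. $\square$

We apply this with $F=(h-c)^2$. If $\sigma_1,\sigma_2$ are the answers to two queries at $\mathbf x$, then $(h(\mathbf x)-\sigma_1)(h(\mathbf x)-\sigma_2)$ lies in $[-1,1]$ and has mean $F(\mathbf x)$. So (9) is a test that the learner can run.

### Algorithm LearnNet$(n,W,q,\epsilon,\delta,\text{layout})$

Set
$$\eta=\frac{\epsilon^2}{24n},\qquad R=\big\lceil n2^k(1+4/\eta)^q\big\rceil+1,\qquad\delta'=\frac{\delta}{4R}.$$
Start with all sets $T_v$ empty, and repeat the following at most $R$ times.

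1. Build an automaton from the current tests by Lemma 4, with confidence $1-\delta'$. Let $P$ be its distribution.
2. Use Lemma 3, with accuracy $\epsilon/2$ and confidence $1-\delta'$, to learn a hypothesis $h$ under $P$. Put $F=(h-c)^2$.
3. Estimate $D(F)$ within $\epsilon^2/8$, with confidence $1-\delta'$. If the estimate is at most $7\epsilon^2/8$, return $h$.
4. At each internal node $v$, run $\lceil\eta^{-1}\ln(1/\delta')\rceil$ trials, and add all the resulting tests $t_{\mathbf p}$ to $T_v$.

Each test keeps the hypothesis and the automaton of the round that created it. It therefore remains the same function in later rounds.

**Theorem 1** *Let $c$ be a two-layer network of output weight at most $W$, let $D$ be any distribution that is $(k,q)$-blocking for the given layout, and let $0<\epsilon,\delta<1$. From unlabeled examples of $D$ and queries to $c$, algorithm* **LearnNet** *returns, with probability at least $1-\delta$, a hypothesis $h$ with $err(h,c)\le\epsilon$. Its running time, and the time to evaluate $h$, are bounded by a fixed polynomial in*
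$$W,\qquad2^k,\qquad(n/\epsilon)^q,\qquad\log(1/\delta).$$
*Evaluating $h$ requires no queries.*

**Proof:** Consider a round in which steps 1–3 meet their guarantees. If it returns $h$, then $D(F)\le\epsilon^2$, and $err(h,c)\le\epsilon$ by Cauchy–Schwarz.

Otherwise $D(F)>3\epsilon^2/4$, while $P(F)\le\epsilon^2/4$. The difference exceeds $\epsilon^2/2=12n\eta$. By Lemma 5, step 4 then includes a revealing trial with probability at least $1-\delta'$. Every step uses fresh randomness, so these bounds hold conditionally on the past. With probability at least $1-\delta$, no step of any round fails. We assume this from now on.

It remains to show that some round returns. For each round that does not, choose a revealing trial. Let $v$ be its node, $e$ its pair and $t$ its test, and put $\mu=D_e-D_{\bar e}$. By Lemma 4, $\mu$ lies in some $L_{v,\mathbf b}$. We charge the round to $(v,\mathbf b)$. Note that $\|\mu\|_1\le2$.

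Suppose that a later round, with difference $\mu'$, is charged to the same $(v,\mathbf b)$. We have $\mu(t)\ge9\eta$, because the earlier trial was revealing. We also have $|\mu'(t)|\le8\eta$, because $t$ was in $T_v$ when the later automaton was built. Hence
$$\|\mu-\mu'\|_1\ge\mu(t)-\mu'(t)\ge\eta.$$

The space $L_{v,\mathbf b}$ depends only on $D$ and the layout, and it has dimension at most $q$. By packing, at most $(1+4/\eta)^q$ rounds are charged to $(v,\mathbf b)$. There are fewer than $n2^k$ choices of $(v,\mathbf b)$. So fewer than $R$ rounds fail to return.

Both $R$ and $M$ are at most $2^k(n/\epsilon)^{O(q)}$. The number of tests is at most $nR\lceil\eta^{-1}\ln(1/\delta')\rceil$. Running a test takes one regeneration with a stored automaton, one evaluation of a stored hypothesis, and two queries. None of these calls another test, so the cost of a test does not grow from round to round. Lemmas 3 and 4 now give the stated bound, and a run that exceeds it can be aborted. $\square$

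**Corollary 1** *Two-layer networks of output weight $W$ are learnable with queries in time polynomial in $(n,W,1/\epsilon,\log(1/\delta))$ under each of the following families. In particular, this holds for $W$-term DNF formulas and for majorities of $W$ halfspaces.*

1. *Markov distributions of order $O(\log n)$, and mixtures of a fixed number of them, with a known common variable order.*
2. *Hidden Markov distributions with a fixed number of states and a known variable order.*
3. *Visible marginals of binary graphical models with a known tree decomposition of fixed width.*
4. *Fully observed tree distributions on an unknown tree.*

**Proof:** Cases 1–3 follow from Theorem 1 and Property 1.

For case 4 we use a result of Bhattacharyya et al. (2023). Given examples from any tree distribution $D$ on $\mathcal I^n$, one can find in polynomial time, with confidence $1-\delta/2$, an explicit tree distribution $D'$ within total variation distance $\epsilon/2$ of $D$. By Property 1, $D'$ is $(0,4)$-blocking for a layout that we can compute. Run **LearnNet** on examples generated from $D'$, with parameters $\epsilon/2$ and $\delta/2$. Since $0\le|h-c|\le1$, the error under $D$ is at most $\epsilon$. $\square$
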